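# Sequential sampling via SIEVE: sharp conditions for consistency and optimal variance rates

Claude

*Autonomous unpublished manuscript*

## Abstract

SIEVE is a sequential design that repeatedly bisects the Delaunay edge with the largest sum of length and weighted response difference. Its convergence theorem asserts that the Gaussian Process posterior variance tends to zero at every point. We show that this theorem is false as stated and replace it with a sharp, quantitative one.

Suppose that the domain is a convex polytope in $\mathbb R^d$, that the initial design contains its vertices, and that the response term of each edge is at most $\kappa$ times its length. The last condition can be enforced by normalizing the weight. Then SIEVE is consistent on all such instances if and only if $d=1$, or $d=2$ and $\kappa<1$. Adding a nearest-neighbor test makes it consistent for all $d$ and $\kappa$. In each of these consistent cases, the variance converges uniformly for every continuous kernel and every noise realization. For Matérn kernels, it does so at the best rate attainable by any design.

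We also settle the unnormalized rule on an interval. For a Lipschitz function, Gaussian noise, and a Matérn kernel, deterministic nonincreasing weights give consistency exactly when they tend to zero.

**KEYWORDS**

adaptive sampling, Delaunay triangulation, fill distance, Gaussian Process, posterior variance

## 1 | INTRODUCTION

Calibrating an engine, inspecting a machined surface, and mapping a field with a robot all require a function to be reconstructed from a limited number of measurements. A Gaussian Process (GP) is a common surrogate in these tasks, and its posterior variance measures the uncertainty left by the chosen locations. A basic requirement on a sampling method is that this uncertainty vanishes throughout the domain as the budget grows.

*One-shot* designs meet this requirement by spreading points in advance. *Sequential* designs can react to the responses, but they usually refit the surrogate after each observation. Benevento et al.<sup>1</sup> introduced SIEVE to avoid this cost. It scores each Delaunay edge by its length plus $\lambda$ times the difference of its responses, and samples the midpoint of the best edge.

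Their Theorem 1 states that, for a Lipschitz function observed with Gaussian noise and an isotropic decreasing kernel, the posterior variance tends to zero at every point. No rate is given, and two steps of the proof fail. First, the mean of $|\epsilon_i-\epsilon_j|$ is treated as zero, whereas it equals $2\sigma/\sqrt\pi$ for independent $\mathcal N(0,\sigma^2)$ errors. Second, the selected edges are assumed to become short, which can fail even without noise.

For other designs, much is known. Lederer et al.<sup>2</sup> bound the variance through the number of nearby samples. Kim et al.<sup>3</sup> bound it through the fill distance, and obtain the Matérn rate $t^{-2\nu/(2\nu+d)}$ by spending a fraction of the budget on farthest-point exploration. Relaxed greedy packing<sup>4</sup> and stabilized greedy methods<sup>5,6</sup> control the design by comparing each candidate with the current fill distance or the maximal posterior variance. SIEVE has no exploration rounds and computes neither quantity, so these results do not determine its behavior.

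Related algorithms are studied in mesh generation. Bedregal and Rivara<sup>7</sup> prove termination and size optimality for a planar longest-edge Delaunay method that does not involve responses. Classical longest-edge bisection, which does not retriangulate, was recently shown to produce degenerate shapes,<sup>8,9</sup> although its diameters always tend to zero.<sup>10</sup> We will see that with Delaunay retriangulation even the diameters need not shrink.

In this paper, we make three contributions for convex polytopes whose vertices are sampled first.

- **Optimal rates.** If the response term is at most $\kappa$ times the length term, SIEVE has fill distance $O(t^{-1/d})$ for $d=1$, and for $d=2$ when $\kappa<1$. A screened version has this property for all $d$ and $\kappa$. Uniform convergence of the variance follows, at the optimal rate for Matérn kernels (Theorem 1).
- **The effect of noise.** On an interval, with Gaussian noise and a Matérn kernel, the original theorem fails almost surely for every Lipschitz function and every fixed $\lambda>0$. Any deterministic weights tending to zero restore it (Theorem 2).
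- **Sharpness.** Without screening, and over all such domains and initial designs, the range of $(d,\kappa)$ in Theorem 1 cannot be enlarged (Theorem 3 and Corollary 1).

The new part is the control of the design. The passage from fill distance to variance follows Refs. 2 and 3.

Section 2 fixes the setting, and Section 3 presents the screened rule. Section 4 gives its guarantees together with those of the original rule. Section 5 examines where the original rule fails, and Section 6 concludes. The longer proofs are in the appendices.

## 2 | PROBLEM SETTING

Let $D\subset\mathbb R^d$ be a convex polytope with nonempty interior. Let $\Phi$ be its number of nonempty faces, including $D$ itself. The initial design $X_v=\{x_1,\dots,x_v\}\subset D$ consists of distinct points and contains the vertices of $D$. This is the natural setting, since midpoints never leave the convex hull of the initial design.

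We observe $y_i=f(x_i)+\epsilon_i$, where the errors are independent $\mathcal N(0,\sigma^2)$ and $\sigma\ge0$. For $X_t=\{x_1,\dots,x_t\}$, the fill distance and the local sample count are

$$h_t=\max_{r\in D}\min_{i\le t}\|r-x_i\|,\qquad n_t(r,\rho)=\#\{i\le t:\|x_i-r\|\le\rho\}.$$

A sphere is *empty* if no design point lies strictly inside it. A Delaunay triangulation is a triangulation of $D$ with vertex set $X_t$ in which the vertices of each simplex lie on an empty sphere. Let $\mathcal P_t$ be its set of edges. Given a weight $\lambda_t\ge0$, SIEVE maximizes

$$S^{(t)}_{i,j}=\|x_i-x_j\|+\lambda_t|y_i-y_j| \tag{1}$$

over $(i,j)\in\mathcal P_t$ and takes the midpoint of a maximizing edge as $x_{t+1}$. Our results hold for every way of breaking ties, both in the triangulation and in (1).

The surrogate is a GP $Z$ with a fixed continuous kernel $K$. We write $\sigma_t^2(r)$ for its posterior variance (see Appendix A) and put

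$$\omega(\rho)=\sup\{\operatorname{Var}(Z(x)-Z(x')):x,x'\in D,\ \|x-x'\|\le\rho\}.$$

For an isotropic decreasing kernel, $\omega(\rho)\le2(K(0)-K(\rho))$. As in Theorem 1 of Ref. 1, *consistency* means that $\sigma_t^2(r)\to0$ for every $r\in D$. The positive constants $c,C$ may depend on $D,v,\kappa,K,\sigma$, but never on $t$ or on the responses.

## 3 | PROPOSED SEQUENTIAL SAMPLING: SCREENED SIEVE

The method addresses the two gaps separately. First, noise differences do not shrink with the edges, so under a fixed weight they eventually dominate (1). For a chosen $\kappa\ge0$, we therefore set

$$\lambda_t=\frac{\kappa}{\hat L_t},\qquad \hat L_t=\max_{(i,j)\in\mathcal P_t}\frac{|y_i-y_j|}{\|x_i-x_j\|}, \tag{2}$$

with $\lambda_t=0$ if $\hat L_t=0$. The guideline in Ref. 1 uses $\hat L_t$ itself as the weight, but it is the reciprocal that balances the two terms.

Second, a long edge near the boundary can pass very close to an existing sample. We exclude edges whose midpoints are redundant in this sense.

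**Definition 1.** Let $m$ be the midpoint of an edge $(i,j)$, and let $F$ be the smallest face of $D$ containing $m$. The edge is *$\eta$-clear* if

$$\|m-x\|\ge\eta\|x_i-x_j\|\quad\text{for all }x\in X_t\cap F.$$

For an interior midpoint, $\eta=1/2$ gives the condition of Gabriel and Sokal.<sup>11</sup> Special treatment of boundary faces is familiar from Delaunay refinement.<sup>12</sup>

*Remark 1.* An edge contained in a one-dimensional face joins consecutive samples of that face, so it is always $1/2$-clear.

**ALGORITHM 1** Screened SIEVE.

> **Initialization:** Choose $\kappa\ge0$ and a budget $N$. Observe and triangulate $X_v$.
>
> **for** $t=v,\dots,N-1$:
>
> - **Weighting:** Compute $\lambda_t$ by (2), or by any rule satisfying Assumption 2 below.
> - **Sampling:** Among the $1/5$-clear edges, maximize (1). Let $x_{t+1}$ be the midpoint.
> - **Measurement:** Observe $y_{t+1}$.
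> - **Triangulation:** Insert $x_{t+1}$.
>
> **end**
>
> **Estimation:** Fit the GP once, to all $N$ observations.

## 4 | THEORETICAL AND COMPUTATIONAL ANALYSIS

### 4.1 | Cost of screening

Edges can be tested in decreasing order of score until one passes. Each test is a nearest-neighbor query among the samples of one face. An edge that fails never needs another test, because its length is fixed and the design only grows. No iteration fits a GP or computes $h_t$.

### 4.2 | Convergence results and consistency

We use two assumptions. The first is that of Ref. 1.

**Assumption 1.** The function $f$ is $L$-Lipschitz.

**Assumption 2.** For all $t$ and $(i,j)\in\mathcal P_t$, we have $\lambda_t|y_i-y_j|\le\kappa\|x_i-x_j\|$.

The weights (2) satisfy Assumption 2 for arbitrary responses. Without noise, a fixed weight $\lambda$ satisfies it with $\kappa=\lambda L$ under Assumption 1.

The key lemma shows that screening always leaves a long edge, with constants independent of the dimension. In particular, Algorithm 1 is well defined.

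**Lemma 1.** Every Delaunay triangulation of $X_t$ has a $1/5$-clear edge of length at least $\sqrt2\,h_t$.

*Proof.* For each face $F$, let $H_F=\max_{r\in F}\operatorname{dist}(r,X_t\cap F)$, and put $H=\max_FH_F\ge h_t>0$. Choose a face $F$ of least dimension with $H_F=H$, and a point $o\in F$ attaining this value. If $o$ belonged to a proper face $F'$ of $F$, we would have $H_{F'}\ge H$. Hence $o$ is in the relative interior of $F$.

The point $o$ is a convex combination of its nearest samples in $F$. Otherwise, a separating hyperplane would give a direction within $F$ that increases its distance from all of them.

Now write $o=\sum_i\alpha_ix_i$ with $\alpha_i>0$, using the vertices of a Delaunay simplex. These vertices lie in $F$, so $\|x_i-o\|\ge H$. Lemma B.1(a) gives $\sum_i\alpha_i\|x_i-o\|^2\le H^2$. Thus all these distances equal $H$.

Since $\sum_i\alpha_i(x_i-o)=0$, two of the vertices subtend an angle $2\beta>\pi/2$ at $o$. Their edge has length $\ell=2H\sin\beta>\sqrt2H$, and its midpoint $m\in F$ is at distance $H\cos\beta$ from $o$. For every $x\in X_t\cap F$,

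$$\|m-x\|\ge H(1-\cos\beta)=\frac\ell2\tan\frac\beta2>\frac{\sqrt2-1}{2}\,\ell>\frac\ell5.$$

The smallest face containing $m$ is contained in $F$, so the edge is $1/5$-clear. □

In the plane, the original rule provides its own screening.

**Lemma 2.** If $d=2$ and Assumption 2 holds with $\kappa<1$, every edge maximizing (1) over $\mathcal P_t$ is $(1-\kappa)/4$-clear.

*Proof.* Boundary edges are covered by Remark 1. An interior edge $(i,j)$, of length $\ell$, belongs to two Delaunay triangles whose opposite angles sum to at most $\pi$. Choose one whose angle $\varphi$ at the third vertex $x_k$ is at most $\pi/2$. Label the endpoints so that $A=\|x_i-x_k\|\ge B=\|x_j-x_k\|$. Maximality and Assumption 2 give

$$A+\lambda_t|y_i-y_k|\le\ell+\lambda_t|y_i-y_j|\le\ell+\lambda_t|y_i-y_k|+\kappa B.$$

By the law of cosines,

$$(A-B)^2+4AB\sin^2(\varphi/2)=\ell^2\ge(A-\kappa B)^2\ge(A-B)^2+(1-\kappa)^2AB.$$

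Hence $\sin(\varphi/2)\ge(1-\kappa)/2$. The midpoint lies inside the empty circumcircle, at distance $(\ell/2)\tan(\varphi/2)\ge(1-\kappa)\ell/4$ from it. □

We can now state the main theorem. It requires no regularity of $f$.

**Theorem 1.** Suppose Assumption 2 holds, and the data are collected in one of the following ways:

- by screened SIEVE, with any $d$ and $\kappa$ (put $\eta=1/5$);
- by the original SIEVE, with $d=1$ and any $\kappa$ (put $\eta=1/2$);
- by the original SIEVE, with $d=2$ and $\kappa<1$ (put $\eta=(1-\kappa)/4$).

Then the following statements hold for every sequence of responses.

**(a)** For all $t>v$,

$$h_t\le\frac{3(1+\kappa)\operatorname{diam}D}{\eta}\left(\frac{\Phi}{t-v}\right)^{1/d}.$$

**(b)** For every continuous kernel, $\sup_{r\in D}\sigma_t^2(r)\to0$. More precisely,

$$\sup_{r\in D}\sigma_t^2(r)\le\omega(\rho)+\frac{C\sigma^2}{t\rho^d}\qquad\text{whenever }Ct^{-1/d}\le\rho\le\operatorname{diam}D.$$

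**(c)** For a Matérn kernel of smoothness $\nu>0$ and all large $t$,

$$\sup_{r\in D}\sigma_t^2(r)\le C\psi_t,\qquad \psi_t=t^{-2\nu/d}+(\sigma^2/t)^{2\nu/(2\nu+d)}.$$

This order is optimal: every design of $t$ points in $D$ has $\sup_r\sigma_t^2(r)\ge c\psi_t$.

The proof is given in Appendix C.

*Remark 2.* On $[0,1]^d$ we have $\Phi=3^d$, so screened SIEVE satisfies $h_t\le90(1+\kappa)\sqrt d\,t^{-1/d}$ for $t\ge2v$. By comparing volumes, every design has $h_t\ge\sqrt{d/(2\pi e)}\,t^{-1/d}$. The loss relative to the best fill distance is therefore bounded independently of $d$.

## 5 | EVALUATION OF THE ORIGINAL RULE

In this section, we show by counterexamples that neither modification can simply be dropped.

### 5.1 | Sensitivity to noise

**Theorem 2.** Let $d=1$ and $\sigma>0$. Suppose Assumption 1 holds and the data are collected by the original SIEVE.

**(a)** Fix a Matérn kernel and any $r\in D$. The weights may depend on the data. Almost surely on the event $\{\liminf_t\lambda_t>0\}$, we have $\lim_t\sigma_t^2(r)>0$.

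**(b)** If the weights are deterministic and tend to zero, then

$$h_t=O_{\mathbb P}(t^{-1}+\bar\lambda_t),\qquad \bar\lambda_t=\max_{t/2\le u\le t}\lambda_u.$$

Moreover, $\sup_r\sigma_t^2(r)\to0$ almost surely for every continuous kernel.

Part (a) contradicts Theorem 1 of Ref. 1 for every constant $\lambda>0$. It also covers the guideline $\lambda_t=\hat L_t$, which on an interval is nondecreasing and almost surely positive.

The mechanism is that of invasion percolation.<sup>13</sup> The algorithm finds an infinite chain of intervals with large noise differences and never returns to intervals with lower scores. The proof is in Appendix C.

### 5.2 | Sensitivity to the dimension

We say that a run is *trapped* if its points accumulate only at finitely many boundary points. By Lemma A.1(c), a trapped run has $\lim_t\sigma_t^2(r)>0$ for every Matérn kernel and all but countably many $r\in D$.

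**Theorem 3.**

**(a)** For each $d\ge2$, there are a polytope and a $1$-Lipschitz function for which the noiseless original SIEVE, started from the vertices, is trapped for every constant $\lambda\ge1$. If $d\ge4$, it is trapped for every constant $\lambda\ge0$.

**(b)** For each $d\ge3$, there is an initial design on a cube from which the original SIEVE is trapped for all responses and weights satisfying Assumption 2 with $\kappa\le1/50$.

*Proof of (a).* Use coordinates $x=(\xi,w,z)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$, and define

$$p_k=(3(-1)^k,0,0),\qquad a_k=(-(-1)^k,0,2^{-k}).$$

Then $a_{k+1}=(a_k+p_k)/2$. If $d\ge3$, let $u_j=(0,w_j,0)$, where $w_1,\dots,w_{d-1}$ form a regular simplex centered at zero with $\|w_j\|^2=21/4$. If $d=2$, there are no points $u_j$.

Let $B$ consist of $p_0,p_1$ and the $u_j$, and let $D$ be the pyramid with vertex set $B\cup\{a_0\}$. The function $f(x)=\min\{2,\operatorname{dist}(x,B)\}$ vanishes on $B$ and equals $2$ at each $a_k$.

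Suppose the current design is $B\cup\{a_0,\dots,a_k\}$. Choose $\mu>0$ with $\mu2^{-k}+4^{-k}=3$, and put

$$\Pi(x)=\tfrac{21}{4}+\tfrac54(-1)^k\xi-\mu z-\|x\|^2.$$

This function vanishes at the affinely independent points $p_k,a_k,u_j$. It is negative at $p_{k+1}$, and $\Pi(a_j)\le\frac{11}{2}-6<0$ for $j<k$. By Lemma B.1(b), $a_kp_k$ is an edge. Its score exceeds $4+2\lambda$.

For $j<k$, the segment $a_jp_j$ contains $a_{j+1}$ and is not an edge. Every other pair involving some $a_j$ has length below $4$, and hence score below $4+2\lambda$. Pairs within $B$ have score at most $6$, which settles the case $\lambda\ge1$.

If $d\ge4$, Lemma B.1(a) shows that $p_0p_1$ is not an edge, because its midpoint is the centroid of the $u_j$ and $21/4<9$. The other squared distances in $B$ are $57/4$ and $\frac{21(d-1)}{2(d-2)}$, both below $16$. In either case SIEVE selects $a_{k+1}$, and the claim follows by induction. □

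Part (b) is proved in Appendix D. Combining Theorem 1, part (a) with $\lambda=1$, and part (b) with $\lambda=0$ gives the exact range of the original rule.

**Corollary 1.** Fix $d\ge1$ and $\kappa\ge0$. The original SIEVE is consistent on every instance of Section 2 satisfying Assumptions 1 and 2 if and only if $d=1$, or $d=2$ and $\kappa<1$.

## 6 | CONCLUSIONS

The convergence theorem for SIEVE fails for two independent reasons, one caused by noise and one by the boundary. With balanced weights, we determined exactly when the original rule is consistent on all instances. With screening, we obtained uniform convergence of the variance on every convex polytope, at the optimal rate for Matérn kernels and without intermediate GP fits.

Our results concern the posterior variance for a fixed kernel, and they do not cover estimated hyperparameters. Two questions about the unscreened rule remain open. One is whether Theorem 2(a) extends to $d\ge2$. The other is whether, for $d\ge3$ and small $\kappa$, the rule is consistent on a cube when started from the vertices alone.

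## APPENDIX A: POSTERIOR VARIANCE BOUNDS

For a given design, the posterior variance has the two standard representations

$$\sigma_t^2(r)=\min_{w\in\mathbb R^t}\Big\{\operatorname{Var}\Big(Z(r)-\sum_iw_iZ(x_i)\Big)+\sigma^2\|w\|^2\Big\} \tag{A1}$$

and

$$\sigma_t^2(r)=\sup\Big\{u(r)^2:\|u\|_K^2+\sigma^{-2}\sum_iu(x_i)^2\le1\Big\}. \tag{A2}$$

Here $\|\cdot\|_K$ is the norm of the reproducing kernel Hilbert space. Formula (A2) holds because the posterior covariance is the reproducing kernel of the quadratic form in the constraint. When $\sigma=0$, we read $0/0$ as $0$ and $a/0$ as $\infty$ for $a>0$.

For a Matérn kernel, $\|\cdot\|_K$ is equivalent to the norm of $H^s(\mathbb R^d)$ with $s=\nu+d/2$.<sup>14</sup> We use two known inequalities, valid on bounded Lipschitz domains for real $s>d/2$. The sampling inequality<sup>15</sup> states that there is $h_0>0$ such that, whenever $h_t\le h_0$,

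$$\|u\|_{L^2(D)}^2\le C\Big(h_t^{2s}\|u\|_{H^s}^2+h_t^d\sum_iu(x_i)^2\Big). \tag{A3}$$

The Gagliardo–Nirenberg inequality<sup>16</sup> states that

$$\|u\|_{L^\infty(D)}\le C\|u\|_{L^2(D)}^{1-d/(2s)}\|u\|_{H^s}^{d/(2s)}. \tag{A4}$$

Part (a) of the next lemma is a version of the counting bound of Ref. 2. Part (b) is Theorem 1 of Ref. 3, which is stated there for boxes.

**Lemma A.1.** The following bounds hold for any design in $D$.

(a) If $2h_t\le\rho\le\operatorname{diam}D$, then $\sup_r\sigma_t^2(r)\le\omega(\rho)+C\sigma^2(h_t/\rho)^d$.

(b) For a Matérn kernel and $h_t\le h_0$, we have $\sup_r\sigma_t^2(r)\le C\big(h_t^{2\nu}+(\sigma^2h_t^d)^{2\nu/(2\nu+d)}\big)$.

(c) For a Matérn kernel and $0<\rho\le1$, we have $\sigma_t^2(r)\ge\big(C\rho^{-2\nu}+n_t(r,\rho)/\sigma^2\big)^{-1}$.

*Proof.* (a) Shrink $D$ toward $r$ by the factor $\rho/(2\operatorname{diam}D)$. The resulting subset of $D$ has volume $c\rho^d$. It is covered by balls of radius $h_t$ around samples within distance $\rho$ of $r$. Hence $n_t(r,\rho)\ge c(\rho/h_t)^d$. Give these samples equal weights summing to one in (A1).

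(b) If $u$ is feasible in (A2), then $\|u\|_{H^s}\le C$, and (A3) gives $\|u\|_{L^2(D)}^2\le C(h_t^{2s}+\sigma^2h_t^d)$. Apply (A4).

(c) Fix a smooth $\chi:\mathbb R^d\to[0,1]$ supported in the unit ball, with $\chi(0)=1$. The function $u=\chi((\cdot-r)/\rho)$ has $\|u\|_K^2\le C\rho^{-2\nu}$ and $\sum_iu(x_i)^2\le n_t(r,\rho)$. Normalize it and apply (A2). □

## APPENDIX B: DELAUNAY TESSELLATION

The *power function* of a sphere with center $o$ and squared radius $\beta$ is $\Pi(x)=\beta-\|x-o\|^2$. The sphere is empty exactly when $\Pi\le0$ on the design. For any real $\beta$ and any convex combination $x=\sum_i\alpha_ix_i$, expanding the squares gives

$$\Pi(x)=\sum_i\alpha_i\Pi(x_i)+\sum_i\alpha_i\|x_i-x\|^2. \tag{B1}$$

We call the last sum the *spread* of the combination. The following facts are classical; see Rajan.<sup>17</sup>

**Lemma B.1.**

(a) Among all representations of $x\in D$ as a convex combination of design points, the one given by a Delaunay simplex containing $x$ has least spread.

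(b) If the design points on an empty sphere are affinely independent, any two of them are joined by an edge in every Delaunay triangulation.

*Proof.* For an empty sphere, (B1) shows that every representation of $x$ has spread at least $\Pi(x)$. Equality holds exactly when the representation uses only points on that sphere. Taking the sphere of the Delaunay simplex proves (a).

For (b), let $x$ be the midpoint of two points on the given sphere. This representation attains equality, so by (a) the Delaunay representation does too. By affine independence, the two representations coincide. □

## APPENDIX C: PROOFS OF THEOREMS 1 AND 2

*Proof of Theorem 1.* In all three cases, the selected edge is $\eta$-clear, by construction, Remark 1, or Lemma 2. It also scores at least as much as the edge in Lemma 1. By Assumption 2, the edge selected at time $u$ therefore has length at least $h_u/(1+\kappa)$.

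Put $\gamma=\eta/(1+\kappa)$. We apply the packing argument of Ref. 4 within each face. If $v<i<j\le t$ and $x_i,x_j$ lie in the relative interior of the same face, then

$$\|x_i-x_j\|\ge\gamma h_{j-1}\ge\gamma h_t.$$

The open balls of radius $\gamma h_t/2$ around the added points of one such relative interior are thus disjoint. Comparing volumes and summing over faces gives

$$t-v\le\Phi\Big(1+\frac{2\operatorname{diam}D}{\gamma h_t}\Big)^d\le\Phi\Big(\frac{3\operatorname{diam}D}{\gamma h_t}\Big)^d.$$

This proves (a). Lemma A.1 then gives (b) and the upper bound in (c).

For the lower bound, take any design of $t$ points. Comparing volumes gives $h_t\ge ct^{-1/d}$. Applying Lemma A.1(c) at a farthest point, with $\rho=ct^{-1/d}/2$, gives a variance of at least a constant times $t^{-2\nu/d}$. Next, averaging over $r\in D$ shows that for every $\rho$, some $r$ has $n_t(r,\rho)\le Ct\rho^d$. If $\sigma>0$, the choice $\rho=(\sigma^2/t)^{1/(2\nu+d)}$ in Lemma A.1(c) gives the second term of $\psi_t$. □

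*Proof of Theorem 2(a).* The possible edges form a binary tree under each initial interval. No location is sampled twice, so we may attach independent errors to all possible locations in advance. Let $\Delta(I)$ be the absolute difference of the errors at the endpoints of $I$. Call $I$ *rough* if $\Delta(I)\ge\sigma/8$. A *chain* is a sequence of intervals, each a half of the previous one.

Whatever the endpoint errors of $I$ are, both halves are rough with conditional probability at least

$$1-2\cdot\frac{\sigma/4}{\sigma\sqrt{2\pi}}>\frac45.$$

Let $q_n$ be the infimum, over the endpoint errors, of the conditional probability that a half of $I$ starts a chain of $n$ rough intervals. Given the midpoint error as well, the two subtrees are independent. Hence

$$q_0=1,\qquad q_{n+1}\ge\tfrac45\big(1-(1-q_n)^2\big).$$

By induction, $q_n\ge3/4$. By König's lemma, a half of $I$ starts an infinite rough chain with conditional probability at least $3/4$.

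Now fix a deterministic chain $I_0\supset I_1\supset\cdots$ starting from an initial interval, and let $J_n$ be the other half of $I_{n-1}$. Two properties hold almost surely.

1. *Infinitely many $J_n$ start an infinite rough chain.* By the conditional Borel–Cantelli lemma, infinitely many $J_n$ are rough. Given the errors at the endpoints of all the $I_n$, the subtrees under the $J_n$ are independent, and the bound $3/4$ applies to each.
2. *$\liminf_n\Delta(I_n)=0$.* Each $I_n$ with $n\ge1$ has one inherited endpoint and one new endpoint. Among the inherited endpoints, either one point occurs infinitely often or infinitely many distinct points occur. In both cases, their errors almost surely have a bounded subsequence. For each $\delta>0$, the conditional probability that $\Delta(I_n)<\delta$ is bounded below along this subsequence. The conditional Borel–Cantelli lemma applies again.

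Suppose that $\lambda_t\ge\underline\lambda>0$ for all large $t$ and that every $I_n$ is bisected. Choose $n$ such that $J_n$ starts an infinite rough chain and $L|J_n|\le\sigma/16$. Once $J_n$ has been created, some member of this chain is an edge at every later time. That edge has score at least $\lambda_t\sigma/16$.

By the second property, there are arbitrarily large $k>n$ with

$$|I_k|/\underline\lambda+L|I_k|+\Delta(I_k)<\sigma/16.$$

For such a large $k$, the score of $I_k$ is below $\lambda_t\sigma/16$ at all times after its creation. It is never bisected, which is a contradiction.

At most two infinite chains starting from initial intervals contain $r$, and we have shown that bisection stops along each. Hence $n_t(r,\rho)\le1$ for some $\rho>0$ and all $t$. Lemma A.1(c) completes the proof. □

*Proof of Theorem 2(b).* Fix $\theta\ge\sigma$, and take $t\ge2v$ so large that $\bar\lambda_tL\le1$. Put $\ell=16|D|/t$ and consider the event

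$$E=\{h_t>\ell+\theta\bar\lambda_t\}.$$

We consider only the steps $u$ with $t/2\le u<t$, of which there are at least $3t/8$. Call an interval *short* if its length is at most $\ell$.

A short interval with $\Delta\le\theta$ has score at most $2\ell+\theta\bar\lambda_t$. On $E$, this is less than the length $2h_u$ of the longest edge, so such an interval is not bisected.

The midpoint of an interval that is not short is more than $\ell/2$ from all earlier samples. There are therefore at most $2|D|/\ell=t/8$ bisections of such intervals. On $E$, at least $t/4$ steps must then bisect a short interval with $\Delta>\theta$. Each of these intervals has an endpoint $x_i$ with $|\epsilon_i|>\theta/2$.

For $i\le t$, let $N_i^+$ count the steps that bisect a short interval with left endpoint $x_i$, up to and including the first whose new error is within $\theta$ of $\epsilon_i$. Define $N_i^-$ in the same way for right endpoints. Put

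$$p(e)=\mathbb P(|\epsilon-e|\le\sigma),\qquad \epsilon\sim\mathcal N(0,\sigma^2).$$

Each new error is independent of the past. Given $\epsilon_i$, each count is therefore dominated by a geometric variable with mean $1/p(\epsilon_i)$.

Once a count stops, the interval on that side of $x_i$ is short and has $\Delta\le\theta$. On $E$, it is not bisected in the remaining steps. Thus $E$ implies

$$\sum_{i\le t}\mathbf 1\{|\epsilon_i|>\theta/2\}(N_i^++N_i^-)\ge t/4,$$

and Markov's inequality gives

$$\mathbb P(E)\le8\,\mathbb E\big[\mathbf 1\{|\epsilon|>\theta/2\}/p(\epsilon)\big].$$

Let $\phi$ be the standard normal density. For $|z|\ge1$, we have $p(\sigma z)\ge\frac12\phi(|z|-\frac12)$, so $\phi(z)/p(\sigma z)\le2e^{1/8-|z|/2}$. Hence $1/p(\epsilon)$ is integrable, and the bound on $\mathbb P(E)$ tends to zero as $\theta\to\infty$, uniformly in $t$. This proves the rate. Since $h_t$ is nonincreasing, it tends to zero almost surely, and Lemma A.1(a) applies. □

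## APPENDIX D: THE COUNTEREXAMPLE ON THE CUBE

We prove Theorem 3(b). The samples will circle a ring on the boundary, halving their height above it at every step.

**Step 1: a straight strip.** In the plane with coordinates $(\xi_1,\xi_2)$, define for $k\in\mathbb Z$

$$P_k=(3k,\,3(-1)^k),\qquad A_k=\sum_{j\ge1}2^{-j}P_{k-j}=(3k-6,\,-(-1)^k).$$

Call $W_k=\{P_{k-2},P_{k-1},P_k,A_k,A_{k+1},A_{k+2}\}$ a *window*. We need three facts.

(i) The power function of the circle through $P_{k-2},P_{k-1},P_k$ has maximum $225/16$ and equals $2$ at $A_k$. Its closed disc lies in $|\xi_2|<5$ and contains no $P_j$ or $A_j$ outside $W_k$.

(ii) All distances within $W_k$ are at most $\sqrt{45}$, except for the segments $A_kP_k$ and $A_{k+2}P_{k-2}$. These have length $\sqrt{52}$ and midpoint $A_{k+1}$.

(iii) Suppose a closed disc of radius at least $7/2$ lies in $|\xi_2|\le7$ and has no $P_j$ in its interior. Then its radius is at most $15/4$, it lies in $|\xi_2|<5$, and all points $P_j,A_j$ in it belong to one window.

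The configuration is invariant under $(\xi_1,\xi_2)\mapsto(-\xi_1,\xi_2)$ and $(\xi_1,\xi_2)\mapsto(\xi_1+3,-\xi_2)$. Facts (i) and (ii) are thus direct computations for $k=1$, where the circle has center $(0,-3/4)$.

For (iii), the symmetries let us assume that the center $o$ lies in $[0,3]\times[-7/2,0]$. Since $P_1$ is not in the interior,

$$(3-o_1)^2+(3+o_2)^2\ge49/4.$$

Each term is at most $9$, so each is at least $13/4$. It follows that $o\in[0,1.2]\times[-1.2,0]$, which lies in the triangle $P_{-1}P_0P_1$. By (B1) and (i), some vertex of this triangle is within $15/4$ of $o$. The radius is therefore at most $15/4$, and the disc lies in $(-5,5)^2$. This square contains only the points of $W_1$.

**Step 2: closing the strip.** Let $n$ be a large even integer and $R=3n/(2\pi)$. The map

$$(\xi_1,\xi_2)\mapsto(R+\xi_2)\big(\cos(\xi_1/R),\sin(\xi_1/R)\big)$$

sends the strip $|\xi_2|<7$ onto an open annulus $\mathcal R$. Let $\tilde P_k$ be the image of $P_k$, and put $\tilde A_k=\sum_{j\ge1}2^{-j}\tilde P_{k-j}$. Both sequences have period $n$, and $\tilde A_{k+1}=(\tilde A_k+\tilde P_k)/2$. Define windows as before.

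Rotation by $6/R$ shifts all indices by two. Seen from $(R,0)$, the configuration converges on bounded sets to a congruent copy of the straight one as $n\to\infty$. For the $\tilde A_k$, this follows by dominated convergence, because $\|\tilde P_{k-j}-\tilde P_k\|=O(j)$ uniformly in $n$. Hence the quantities in (i) and (ii) change by $o(1)$, uniformly in $k$. For large $n$, the disc in (i) lies in $\mathcal R$ and still contains only the points of its window. We also have:

(iii′) Suppose a closed disc of radius at least $7/2$ lies within distance $3/n$ of $\mathcal R$ and has no $\tilde P_j$ in its interior. Then its radius is below $3.8$, it lies in $\mathcal R$, and all points $\tilde P_j,\tilde A_j$ in it belong to one window.

Indeed, such discs have bounded radii. A sequence of counterexamples with $n\to\infty$ would, after rotation, have a subsequential limit contradicting (iii).

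**Step 3: the initial design.** Let $D=[-n,n]^2\times[0,2n]^{d-2}$, with coordinates $(\xi,z)$. Write $e_i$ for the coordinate vectors of $\mathbb R^{d-2}$, and put

$$p_k=(\tilde P_k,0),\qquad a_k=(\tilde A_k,\zeta_ke_1),\qquad \zeta_k=2^{-k}/n.$$

Then $a_{k+1}=(a_k+p_k)/2$. The initial design consists of all the $p_k$, the points $a_0,\dots,a_3$, and the grid $D\cap n^{-1}\mathbb Z^d$ with $\mathcal R\times\{0\}$ removed.

Suppose that $k\ge3$ and that the only points added so far are the $a_j$ with $4\le j\le k$. For large $n$, independent of $k$, we show that $a_kp_k$ is an edge and that every other edge is shorter than $7$. The score of $a_kp_k$ then exceeds $7.2$, while every other score is below $7(1+\kappa)\le7.14$. SIEVE therefore selects $a_{k+1}$, and by induction it is trapped.

**Step 4: $a_kp_k$ is an edge.** Let $g$ be the power function of the circle through $\tilde P_{k-2},\tilde P_{k-1},\tilde P_k$. By (i), $\max g<8g(\tilde A_k)$. Choose $\mu>0$ with $\mu\zeta_k+\zeta_k^2=g(\tilde A_k)$, and put

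$$\Pi(\xi,z)=g(\xi)-\mu\sum_iz_i-\|z\|^2.$$

This function vanishes at $p_{k-2},p_{k-1},p_k,a_k$. It is negative at points of $D$ with some $z_i\ge8\zeta_k$. These include all grid points with $z\ne0$ and all $a_j$ with $j\le k-3$. At every remaining design point, $g<0$ by Step 2. Lemma B.1(b) gives the edge.

**Step 5: no other edge is long.** Take an edge of length at least $7$ and an empty sphere through its endpoints. Write the power function as $g(\xi)+q(z)$, where now

$$g(\xi)=\beta-\|\xi-o\|^2,\qquad q(z)=-\sum_i\mu_iz_i-\|z\|^2.$$

Put $\delta=d/n^2$ and $M=\max_{[-n,n]^2}g$. By (B1), on a grid cell each of $g$ and $q$ exceeds its largest corner value by at most $\delta$. Emptiness therefore gives

$$M+q(z)\le\delta\quad\text{for every nonzero grid vector }z\in[0,2n]^{d-2}. \tag{D1}$$

At the midpoint of the edge, $g+q\ge49/4$. Thus $M+q(z)\ge49/4-\delta$ for some grid vector $z$, and (D1) forces this vector to be zero. Applying (D1) to $e_i/n$ now gives $\mu_i>0$ for all $i$. Hence $q$ is nonpositive and strictly decreasing in each coordinate on $[0,2n]^{d-2}$, and $M\ge49/4$.

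At points of $[-n,n]^2$ at distance at least $2/n$ from $\mathcal R$, the grid at $z=0$ gives $g\le\delta$. The disc $\{g>\delta\}$ is connected and meets the square, so it lies within distance $2/n$ of $\mathcal R$. In particular, $o$ lies in the square and $\beta=M$. Statement (iii′) then applies to the disc $\{g\ge0\}$.

Both endpoints project into this disc, so neither is a grid point with $z=0$. A grid endpoint must have $z=e_i/n$ for some $i$. Otherwise, lowering one coordinate would give a design point inside the sphere. Thus both endpoints have $\|z\|\le1/n$.

If an endpoint has $z=e_i/n$, as $a_0$ does, then (D1) gives $\|\xi-o\|^2\le\delta$. The edge would have length at most $3.8+\sqrt\delta+2/n<7$, which is impossible.

By (ii), the edge is therefore $a_jp_j$ or $a_jp_{j-4}$ for some $1\le j\le k$. Suppose it is $a_jp_{j-4}$. Then $g(\tilde P_{j-4})=0$ and $g(\tilde A_j)=-q(\zeta_je_1)$. Since $a_{j-1}$ is not inside the sphere,

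$$g(\tilde A_{j-1})\le-q(2\zeta_je_1)\le4g(\tilde A_j).$$

Put $\ell=\|\tilde A_j-\tilde P_{j-4}\|=\sqrt{52}+o(1)$. The chord through these two points has length below $7.6$, so

$$g(\tilde A_j)\le\ell(7.6-\ell)<3.$$

Hence $g(\tilde A_{j-1})<12$. However, $\tilde A_{j-1}$ is within $o(1)$ of the midpoint of these two points, where (B1) gives $g\ge\ell^2/4=13+o(1)$. Since the gradient of $g$ is uniformly bounded near the disc, this is a contradiction for large $n$.

Finally, for $j<k$ the segment $a_jp_j$ contains $a_{j+1}$ and is not an edge. The only edge of length at least $7$ is therefore $a_kp_k$. □
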